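# The Price of Modularity: Exponentially Compounding Occupancy Shift in Agent-by-Agent Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Teams of language models that share a context are often fine-tuned agent by agent, each inside a trust region. Existing certificates bound the harm such updates can do, but leave open what it costs to reach the best team in the trust region. We determine this cost when every agent's policy class contains its optimal policy. For $n$ agents, radius $\delta$, total budget $\Delta=n\delta$ and accuracy $\varepsilon$, joint search needs at most $e^{\Delta}$ rollouts up to polynomial factors. Up to such factors, modular training costs

$$\exp\Big(\min\big\{(e^{\Theta(\Delta)}-1)\log(1/\varepsilon),\ \Theta(n\sqrt\delta)\big\}\Big).$$

The lower bound holds for every modular method, however often it resamples, and one sweep over one cached batch attains the upper bound. Behind these bounds is an exact law: a total surrogate gain of $\eta$ can conceal an improvement of $\eta^{e^{-\Delta}+o(1)}$, and no more. Finally, we show that branching rollouts from shared prefixes is exponentially more powerful than resampling them.

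## 1 Introduction

In a shared-context team, several models take turns extending one transcript. Training is usually *modular*: each agent is fitted separately against rollouts of the team. Xie et al. (2026a) observed that changing one agent changes the contexts the others see, and called the accumulated effect *compounding occupancy shift*. Their improvement bound pays $O(n^2\sqrt\delta)$ on cached rollouts. Their method, TeamTR, resamples after every update and pays $O(n\sqrt\delta)$.

These bounds compare the new team with the old one. The concern behind them is that separate training leaves a team short of what its members could achieve together. Suppose the trust region contains a much better team, and every agent can represent its part of that team. Does modular training find it, and does resampling help?

We show that the shift compounds exponentially and that resampling does not remove it. The optimal move of an early agent may lead into rare contexts where later agents still err. That move then looks worthless, so a rare error downstream protects a more frequent error upstream, and the effect repeats along the team.

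The table shows the outcome for $\delta=C_0(\log n)/n$ with $C_0$ a large constant, constant accuracy, and classes of size at most $2^n$.

| Training | Rollouts | Worst-case cost |
|---|---|---|
| Joint search | cached | $\mathrm{poly}(n)$ |
| Modular | cached | $\exp\Theta(\sqrt{n\log n})$ |
| Modular | resampled at will | $\exp\Theta(\sqrt{n\log n})$ |
| Modular | cached and branched | $\exp O(\log^2 n)$ |

Our contributions are:

- We prove a global optimality certificate for both stale and fresh surrogates, and find its exact exponent at the stage-start team (Sec. 3.2).
- We characterize the cost of modular training, with a lower bound that allows unlimited computation for each agent (Secs. 3.3–3.4).
- We give a modular algorithm that escapes the lower bound by branching (Sec. 4).

## 2 Related Work

**Trust regions for teams.** HATRPO (Kuba et al., 2022), SAT (Xie et al., 2026b) and TeamTR prove improvement bounds for sequential updates. Liu and Xiong (2026) give two-agent examples in which per-agent scores cannot tell complementary updates from conflicting ones. We ask what it costs any modular method to reach the optimum.

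**Error amplification under realizability.** Global guarantees for conservative policy iteration (Kakade and Langford, 2002) and policy search by dynamic programming (PSDP; Bagnell et al., 2003) need a class closed under policy improvement. The closest work drops this assumption:

- Krishnamurthy, Li and Sekhari (2025) show that under realizability alone, PSDP amplifies errors exponentially in the horizon $H$.
- Li (2026) studies learning with a reset distribution. He proves an $\exp(\Omega(H))$ lower bound under all-policy concentrability and a tight $\exp(\Theta(\sqrt H))$ bound under pushforward concentrability.

We owe the idea of layer-by-layer amplification to these papers, and the easy $e^{O(n\sqrt\delta)}$ branch of our upper bound is a recursion of that kind. Their lower bounds concern specific algorithms or apply to joint search as well. Ours holds for all modular algorithms on instances that are statistically easy. The dependence on the trust-region budget appears to be new.

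**Branching.** Tree rollouts are used to reduce variance in LLM training (Kazemnejad et al., 2025; He et al., 2026). Resets also help provably under value realizability (Mhammedi et al., 2024) and in Block MDPs (Krishnamurthy et al., 2025). Our branching algorithm assumes neither. It adapts Picard iteration for backward stochastic differential equations (Pardoux and Peng, 1990) and its nested Monte Carlo implementation (E et al., 2019).

## 3 Theoretical Framework

### 3.1 Shared-context teams and trust regions

A prompt $s_1$ is drawn. Agents $j=1,\dots,n$ then speak in order: $a_j\sim\pi_j(\cdot\mid s_j)$ and $s_{j+1}=(s_j,a_j)$. The rollout ends with a reward $R\in[0,1]$ of conditional mean $r(s_{n+1})$. Prompt and message sets are finite and arbitrarily large. Write $V_j^\pi(s)=\mathbb E_\pi[R\mid s_j=s]$ and $J(\pi)=\mathbb E_\pi R$.

Let $\rho$ be the stage-start team, taken to have full support. Let $\kappa=\sqrt\delta\le1/4$ and $\Delta=n\delta$. The trust region $\mathcal T_j$ consists of the policies whose likelihood ratio $w_j=\pi_j(a_j\mid s_j)/\rho_j(a_j\mid s_j)$ satisfies

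$$|w_j-1|\le\kappa\quad\text{everywhere}.$$

This is the ratio band of clipped policy optimization. It implies $D_{\mathrm{KL}}(\rho_j\|\pi_j)\le\mathbb E_{\rho_j}(w_j-1)^2\le\delta$ at every context, and hence the KL constraint of TeamTR.

Define

$$V^\star_{n+1}=r,\qquad V_j^\star(s)=\max_{\pi_j\in\mathcal T_j}\mathbb E_{a\sim\pi_j(\cdot\mid s)}V_{j+1}^\star(s,a),\qquad J^\star=\mathbb EV_1^\star(s_1).$$

Thus $J^\star$ is the best return in the trust region.

Agent $j$ has a class $\Pi_j\subseteq\mathcal T_j$ of size at most $M$. We assume **realizability** throughout: some $\pi_j^\star\in\Pi_j$ attains the maximum above at every context. A learner is **$\varepsilon$-optimal** if its output satisfies $\mathbb E[J^\star-J(\hat\pi)]\le\varepsilon$ on every realizable instance with the given parameters.

We take $0<\varepsilon\le0.3$ and put

$$\Lambda_c=\min\big\{(e^{c\Delta}-1)\log(1/\varepsilon),\ c\,n\sqrt\delta\big\}.$$

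### 3.2 From surrogates to global certificates

For a team $\pi$ and a team $\mu$ that generates the contexts, define

$$L_j^\mu(\pi_j';\pi)=\mathbb E_{s_j\sim\mu,\ a_j\sim\pi_j'}\big[V_{j+1}^\pi-V_j^\pi\big],\qquad \mathrm{Gap}^\mu(\pi)=\sum_{j=1}^n\max_{\pi_j'\in\Pi_j}L_j^\mu(\pi_j';\pi)_+ .$$

The choices $\mu=\pi$ and $\mu=\rho$ give the episodic forms of the fresh and stale surrogates of Xie et al. (2026a).

**Theorem 3.1 (Global certificate).** There is a universal constant $C_1$ such that, for all teams $\pi,\mu$ in the trust region,

$$J^\star-J(\pi)\le \varepsilon/4+2e^{\Lambda_{C_1}}\,\mathrm{Gap}^\mu(\pi).$$

At the stage-start team we can determine the exponent exactly.

**Theorem 3.2 (Exact compounding law).** Fix $\Delta>0$. Let $\mathcal R_\Delta(\eta)$ be the supremum of $J^\star-J(\rho)$ over realizable instances of any team size with $n\delta\le\Delta$ and $\mathrm{Gap}^\rho(\rho)\le\eta$. Then

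$$\mathcal R_\Delta(\eta)=\eta^{\,e^{-\Delta}+o(1)}\qquad(\eta\to0).$$

Each unit of budget therefore multiplies by $e$ the number of digits to which the surrogates must vanish before they certify optimality.

### 3.3 The cost of modular training

**Definition 3.3 (Modular learner).** There is one trainer per agent, and only trainer $j$ is given $\Pi_j$. Trainers have unlimited computation, know $\rho$, and share randomness and a public log. The log and the randomness determine the next step, which is one of the following:

1. A designated trainer appends one bit, computed from its class and the log.
2. A rollout is run on a newly drawn $s_1$. Each trainer in turn chooses its agent's message from its class and the log. The prompt, messages and reward are appended as they occur.

At the end each trainer outputs a policy computed from its class and the log. The **cost** $T\ge1$ is a bound on the number of steps.

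Neither the deployed policies nor the output need lie in the classes or the trust region. The definition therefore covers any update order, any number of stages and any resampling schedule. It also covers simultaneous gradient methods and exchanges of likelihood ratios at finite precision.

Group sampling does not escape the lower bound below. In our hard instances, $s_1$ can be read as a random tool output, drawn anew for each rollout of a single question.

**Theorem 3.4 (Price of modularity).** There are universal constants $c,C,\delta_0,\Delta_0>0$ such that:

- **(a)** Algorithm 1 is modular, uses only rollouts of $\rho$, and is $\varepsilon$-optimal at cost $\mathrm{poly}(n,1/\varepsilon,\log 2M)\,e^{\Lambda_C}$.
- **(b)** If $\delta\le\delta_0$, $\Delta\ge\Delta_0$ and $M\ge2^n$, every $\varepsilon$-optimal modular learner has cost at least $\varepsilon e^{\Lambda_c}/(30n)$.
- **(c)** For every fixed $\Delta>0$, as $\varepsilon\to0$, cost $\varepsilon^{-(e^\Delta-1)+o(1)}$ is necessary for some $n$ and $\log M$ polylogarithmic in $1/\varepsilon$.

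A learner that holds all the classes pays only a single exponential in $\Delta$. This follows from standard importance sampling.

**Proposition 3.5 (Joint search).** Search over $\prod_j\Pi_j$ is $\varepsilon$-optimal with $O\big(e^\Delta\varepsilon^{-2}(n\log M+\log(1/\varepsilon))\big)$ rollouts of $\rho$.

### 3.4 Hidden improvements

Let $\mathbb E_t$ denote expectation over independent bits $x_j\in\{\pm1\}$ of mean $t$. Call a function $f$ on $\{\pm1\}^n$ **aligned** if $\mathbb E_\kappa[f\mid x_1,\dots,x_j]$ is nondecreasing in $x_j$ for every $j$. Define

$$\mathrm{gain}(f)=\mathbb E_\kappa f-\mathbb E_0f,\qquad \mathrm{leak}(f)=\max_j\big|\mathbb E_0[x_jf]\big|.$$

Suppose $\rho$ emits uniform bits and an aligned $f$ is the mean reward. Backward induction shows that bias $+\kappa$ is optimal at every context, so $J^\star-J(\rho)=\mathrm{gain}(f)$. The leak measures how much of this improvement one agent can detect.

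**Lemma 3.6 (Hiding).** Let $f:\{\pm1\}^n\to[0.02,0.98]$ be aligned, with $\mathrm{leak}(f)\le\eta$ for some $\eta\in(0,1]$. There is a distribution over realizable instances with binary messages, $M=\lceil n/\eta^2\rceil$, $J(\rho)=\mathbb E_0f$ and $J^\star=\mathbb E_\kappa f$, on which every modular learner of cost $T$ satisfies

$$\mathbb EJ(\hat\pi)\le J(\rho)+30nT\eta .$$

**Lemma 3.7 (Hard rewards).** There are aligned functions with values in $[0.02,0.98]$ and the following properties.

- **(a)** If $\delta\le\delta_0$ and $\Delta\ge\Delta_0$, one can have gain at least $2\varepsilon$ and leak at most $e^{-\Lambda_c}$. For $\varepsilon=0.3$, also $\mathbb E_0f\le0.06$ and $\mathbb E_\kappa f\ge0.94$.
- **(b)** Fix $\Delta>0$ and $\vartheta\in(0,1)$. As $u\to\infty$, with $n=\lceil u^3\rceil$ and $\delta=\Delta/n$, one can have gain at least $e^{-(1+o(1))u}$ and leak at most $\exp(-(1-o(1))e^{\vartheta\Delta}u)$.

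## 4 Algorithms

**Algorithm 1: Cached backward sweep.** This is PSDP with importance weights. Draw $n$ independent batches of $N$ rollouts from $\rho$. For $j=n,\dots,1$:

1. For each rollout in batch $j$, each trainer $k>j$ posts an independent unbiased rounding $\tilde w_k\in\{1-\kappa,1+\kappa\}$ of its learned ratio $\hat w_k$. This takes one bit.
2. Trainer $j$ chooses $\hat\pi_j\in\Pi_j$ to maximize the batch average of $w_j\min\{B,\ R\prod_{k>j}\tilde w_k\}$, where $B$ is a truncation level.

**Branching.** Errors compound because each agent is fitted to its imperfect successors. If a rollout may start from any context already in the log, we can instead estimate $V^\star$ without using any learned policy.

For a real random variable or distribution $Z$, let $\mathrm{dev}(Z)=\min_t\mathbb E|Z-t|$ and $\psi(Z)=\min\{1,\mathrm{dev}(Z)\}$.

**Algorithm 2: Branch and fit.** The randomized procedure $\mathrm{Est}_k(s_j)$ is defined recursively.

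1. Complete $s_j$ to $s_{n+1}$ using $\rho$ and observe $R$. If $k=0$, return $R$.
2. For each $i=j,\dots,n$, draw $m$ children of $s_i$ using $\rho_i$. At each child, average $m$ independent calls of $\mathrm{Est}_{k-1}$. Let $\hat\psi_i$ be $\psi$ of the empirical distribution of these $m$ averages.
3. Return $R+\kappa\sum_{i=j}^n\hat\psi_i$.

Trainer $j$ draws $N$ pairs $(s_j,a_j)$ from $\rho$ and maximizes the average of $w_j\,\mathrm{Est}_k(s_{j+1})$ over $\Pi_j$. All data can be collected before any agent is trained.

**Theorem 4.1 (Branching).** With suitable $k,m,N$, Algorithm 2 is $\varepsilon$-optimal using

$$\log(2M)\,\exp\Big(O\big((\Delta+\log(n/\varepsilon))^2\big)\Big)$$

branched rollouts of $\rho$ and no other communication.

**Corollary 4.2 (Separation).** Let $\delta=(\log n)/(cn)$, $\varepsilon=0.3$ and $M=2^n$. The table in Section 1 holds. Moreover, on a distribution of instances with $J(\rho)\le0.06$ and $J^\star\ge0.94$, every unbranched modular learner of cost $\exp(o(\sqrt{n\log n}))$ has expected return at most $0.06+o(1)$.

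*Proof.* Here $e^{c\Delta}=n$, so $\Lambda_c$ and $\Lambda_C$ are both $\Theta(\sqrt{n\log n})$. Apply Theorems 3.4 and 4.1, Proposition 3.5, and Lemmas 3.6 and 3.7(a). ∎

## 5 Conclusion and Limitations

Even when every agent can represent its optimal policy, modular training can cost a double exponential in the team's budget, where joint search costs a single exponential. Resampling does not change this worst-case law, while branching does.

**Limitations.** The results are worst-case and asymptotic, with large constants, and make no prediction for three-agent teams. Each agent speaks once, or has a separate class for each turn. The upper bounds need the pointwise ratio band rather than an average KL constraint. Joint search is a statistical benchmark and need not be computationally efficient. We do not match the constants $c$ and $C$ in Theorem 3.4, and we do not know whether branching can achieve cost $e^{O(\Delta)}\mathrm{poly}(n,1/\varepsilon,\log M)$.

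## References

- Bagnell, Kakade, Ng, Schneider (2003). Policy search by dynamic programming. NeurIPS.
- Bar-Yossef, Jayram, Kumar, Sivakumar (2004). An information statistics approach to data stream and communication complexity. JCSS.
- E, Hutzenthaler, Jentzen, Kruse (2019). On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. J. Sci. Comput.
- He, Chen, Zhang, Liu (2026). Branching policy optimization. arXiv:2607.14171.
- Kakade, Langford (2002). Approximately optimal approximate reinforcement learning. ICML.
- Kazemnejad et al. (2025). VinePPO. ICML.
- Krishnamurthy, Li, Sekhari (2025). The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.
- Kuba et al. (2022). Trust region policy optimisation in multi-agent reinforcement learning. ICLR.
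- Li (2026). The sample complexity of policy learning with μ-resets. arXiv:2608.07772.
- Liu, Xiong (2026). Learning multi-agent orchestration: higher-order interactions in policy improvement. arXiv:2611.07495.
- Mhammedi, Foster, Rakhlin (2024). The power of resets in online reinforcement learning. arXiv:2404.15417.
- Pardoux, Peng (1990). Adapted solution of a backward stochastic differential equation. Systems & Control Letters.
- Xie, Liu, Fan, Yao, Cao, Zhao, Liu (2026a). TeamTR: trust-region fine-tuning for multi-agent LLM coordination. arXiv:2605.15207.
- Xie, Xu, Fan, Liu (2026b). SAT: sequential agent tuning. arXiv:2605.05216.

---

# Appendix

| Main text | Proof |
|---|---|
| Theorem 3.1 | A.1, A.2 |
| Theorem 3.2 | A.3 (upper bound), C.3 (lower bound) |
| Lemma 3.6 | B |
| Lemma 3.7 | C.1, C.2 |
| Theorem 3.4 | D.1 (part a), C.3 (parts b, c) |
| Proposition 3.5, Theorem 4.1 | D.1, D.2 |

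Auxiliary notation is local to each proof.

## A Global Certificates

### A.1 A multiplier inequality

Expectations in this appendix are under $\mu$. Put

$$e_j=V_j^\star-V_j^\pi\in[0,1],\qquad m_j=\mathbb Ee_j,\qquad \eta_j=L_j^\mu(\pi_j^\star;\pi)_+ .$$

Then $m_1=J^\star-J(\pi)$ and $e_{n+1}=0$. By realizability, $\sum_j\eta_j\le\mathrm{Gap}^\mu(\pi)$.

Let $p_j=\pi_j^\star/\mu_j$ and $q_j=\pi_j/\mu_j$, evaluated at $(s_j,a_j)$. Both have conditional mean $1$ and lie within $2\kappa/(1-\kappa)\le4\kappa$ of $1$. Since $\pi_j^\star$ attains the maximum defining $V_j^\star$, and $\pi_j$ is feasible for that maximum,

$$m_j\le\eta_j+\mathbb E[p_je_{j+1}],\qquad e_j\ge\mathbb E[q_je_{j+1}\mid s_j].\tag{1}$$

Let $\omega\ge0$ be a constant and let $X\le\omega$ be a function of $s_j$. Write $\mathbb E[Xe_j]=\omega m_j-\mathbb E[(\omega-X)e_j]$ and apply both parts of (1). This gives

$$\mathbb E[Xe_j]\le\omega\eta_j+\mathbb E[Ye_{j+1}],\qquad Y=X+\omega(p_j-1)-(\omega-X)(q_j-1).\tag{2}$$

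The increment $Y-X$ has conditional mean zero. Successive increments therefore partly cancel, which a direct iteration of (1) ignores.

### A.2 Proof of Theorem 3.1

The first part of (1) gives $m_j\le\eta_j+(1+4\kappa)m_{j+1}$. Hence $m_1\le e^{4n\kappa}\sum_j\eta_j$, which is the second branch of $\Lambda_{C_1}$.

**One block.** Let $\lambda\ge3$. We claim that if $b-a\le\max\{1,\,1/(256\lambda\delta)\}$, then

$$m_a\le2m_b+2\sum_{a\le j<b}\eta_j+e^{-\lambda/2}.\tag{3}$$

For $b-a=1$ this follows from $1+4\kappa\le2$.

Otherwise set $X_a=1$. Obtain $Y_{j+1}$ from $X_j$ by (2) with $\omega=2$, and let $X_{j+1}$ be $Y_{j+1}$ clipped to $[0,2]$. Since $e_{j+1}\in[0,1]$,

$$Y_{j+1}e_{j+1}\le X_{j+1}e_{j+1}+(Y_{j+1}-2)_+ .$$

Iterating (2) gives (3) with $O=\sum_{a\le j<b}\mathbb E(Y_{j+1}-2)_+$ in place of $e^{-\lambda/2}$.

To bound $O$, let $\phi(x)=\cosh(\lambda(x-1))$. We have $|Y_{j+1}-X_j|\le16\kappa$, so Hoeffding's lemma gives $\mathbb E\phi(Y_{j+1})\le e^{128\lambda^2\delta}\,\mathbb E\phi(X_j)$. Convexity gives

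$$\phi(Y_{j+1})\ge\phi(X_{j+1})+\lambda\sinh(\lambda)\,(Y_{j+1}-2)_+ .$$

By induction, $\lambda\sinh(\lambda)\,O\le e^{128\lambda^2\delta(b-a)}\le e^{\lambda/2}$. Since $\lambda\sinh\lambda\ge e^\lambda$ for $\lambda\ge3$, claim (3) follows.

**All blocks.** Let $u=\log(1/\varepsilon)\ge1$ and $\lambda_k=2(u+2k)$. Cut the team into consecutive blocks $k=1,\dots,K$ of lengths

$$\max\Big\{1,\Big\lfloor\frac1{256\lambda_k\delta}\Big\rfloor\Big\}\ge\frac1{1024\,\delta\,(u+2k)},$$

shortening the last block if necessary. Iterating (3),

$$m_1\le2^K\sum_j\eta_j+\sum_{k\ge1}2^{k-1}e^{-u-2k}\le2^K\sum_j\eta_j+\varepsilon/4 .$$

Summing the lengths of the first $K-1$ blocks gives $2048\Delta\ge\log\frac{u+2K}{u+2}$. Therefore

$$K\le1+\tfrac{u+2}2\,(e^{2048\Delta}-1)\le1+u\,(e^{3072\Delta}-1).$$

The theorem holds with $C_1=3072$. ∎

### A.3 Upper bound in Theorem 3.2

Now $\mu=\pi=\rho$, so $q_j=1$ and $|p_j-1|\le\kappa$. Fix $\xi\in(0,1)$. Put $U=\log(1/\eta)$ and $u=U\exp(-e^{5\xi}\Delta)$. Define deterministic sequences by $\sigma_1=1$ and

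$$u_k=u+(1+\xi)\log\sigma_k,\qquad\omega_k=1+e^\xi\sigma_k\sqrt{2u_k},\qquad\sigma_{k+1}^2=\sigma_k^2+\delta\omega_k^2 .$$

Start from $X_1=1$, apply (2) with $\omega=\omega_j$, and set $X_{j+1}=\min\{Y_{j+1},\omega_{j+1}\}$. Let $S_k=\sum_{j<k}\omega_j(p_j-1)$. By induction, the total amount clipped is $\max_k(1+S_k-\omega_k)_+$. Hence

$$m_1\le\eta\max_k\omega_k+\mathbb E\max_k(1+S_k-\omega_k)_+ .\tag{4}$$

**The second term.** For an integer $i\ge0$, consider the indices $k$ with $e^{i\xi}\le\sigma_k<\tau_i:=e^{(i+1)\xi}$. For these indices,

$$\omega_k-1\ge t_i:=\tau_i\sqrt{2(u+(1+\xi)i\xi)}.$$

By the maximal Azuma inequality, the largest of their $S_k$ exceeds $t$ with probability at most $e^{-t^2/(2\tau_i^2)}$. They therefore contribute at most

$$\int_{t_i}^\infty e^{-t^2/(2\tau_i^2)}\,dt\le2\tau_ie^{-t_i^2/(2\tau_i^2)}=2e^{\xi-u-i\xi^2}.$$

The sum over $i$ is $O_\xi(e^{-u})$.

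**The first term.** For $u$ large in terms of $\xi$, we have $\omega_k\le e^{2\xi}\sigma_k\sqrt{2u_k}$. Thus $\log(\sigma_{k+1}/\sigma_k)\le e^{4\xi}\delta u_k$, and $u_{k+1}\le(1+e^{5\xi}\delta)u_k$. It follows that $u_k\le U$ and $\omega_k\le e^{2\xi}\sqrt{2U}\,e^{U-u}$ for all $k\le n+1$.

Substituting in (4) gives

$$m_1=O_\xi\big(\sqrt U\,e^{-u}\big)=\eta^{\exp(-e^{5\xi}\Delta)+o(1)},$$

uniformly in $n$. Let $\xi\to0$. ∎

## B Hiding an Improvement: Proof of Lemma 3.6

We use two standard tools from communication complexity: the rectangle property and averaging of information over coordinates (see Bar-Yossef et al., 2004). We may assume $T\le1/\eta$.

**Instances.** Prompts $z$ are uniform on a set of size $\lceil4/\eta^3\rceil$, and $\rho$ emits uniform bits. A sign function $\theta$ on prompts defines the policy that emits $a$ with probability $(1+\kappa a\theta(z))/2$.

Each $\Pi_j$ is a list of $M$ independent uniform sign functions. Choose a hidden uniform index in each list, and let $\theta_j$ be the function at that index. The reward is Bernoulli with mean

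$$f\big(a_1\theta_1(z),\dots,a_n\theta_n(z)\big).$$

By alignment, the policy defined by $\theta_j$ is optimal at every context. So the instance is realizable, $J(\rho)=\mathbb E_0f=:\bar f$, and $J^\star=\mathbb E_\kappa f$.

**The log.** Append to the log $\mathcal L$ one test rollout of the output team, omitting its reward. The expected mean reward of this rollout is $\mathbb EJ(\hat\pi)$. Fix all of the trainers' randomness, including that used in the test. Draw prompts without replacement, which changes the law by at most $(T+1)^2\eta^3/4\le\eta$ in total variation.

Let $\mathbb P$ be the resulting law. Let $\mathbb Q$ be the law when rewards are instead independent $\mathrm{Bernoulli}(\bar f)$. The ratio $d\mathbb P/d\mathbb Q=\ell(\mathcal L,\boldsymbol\theta)$ is a product of Bernoulli likelihood ratios, one per rewarded rollout. Write $\mathsf U$ for the uniform law on sign functions, or on tuples of them.

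**Step 1: communication reveals little about a random list entry.** Under $\mathbb Q$, the tuples of lists consistent with a given log form a product set, and the hidden indices are independent of the lists and the log. Hence

$$\mathbb Q(\boldsymbol\theta\mid\mathcal L)=\mathsf U(\boldsymbol\theta)\prod_j\varphi_j(\theta_j)$$

for densities $\varphi_j$ that depend on $\mathcal L$.

Under $\mathbb Q$ the prompts and reward coins are independent of the lists, and the trainers write at most $n(T+1)$ bits. Since the $M$ entries of a list are independent,

$$I_{\mathbb Q}(\theta_j;\mathcal L)\le\frac1M\sum_{i=1}^MI_{\mathbb Q}(\Pi_j[i];\mathcal L)\le\frac{I_{\mathbb Q}(\Pi_j;\mathcal L)}M\le\frac{n(T+1)}M .$$

Pinsker's and Jensen's inequalities give

$$\mathbb E_{\mathcal L\sim\mathbb Q}\,\mathbb E_{\mathsf U}(1-\varphi_j)_+\le\sqrt{n(T+1)/(2M)}\le T\eta .\tag{5}$$

**Step 2: rewards reveal little about any one agent.** Put $\nu_{\mathcal L}(\boldsymbol\theta)=\mathsf U(\boldsymbol\theta)\,\ell(\mathcal L,\boldsymbol\theta)$. The prompts in the log are distinct, and each factor of $\ell$ has mean one under $\mathsf U$. So $\nu_{\mathcal L}$ is a probability measure, under which the vectors $\boldsymbol\theta(z)$ are independent across prompts.

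At a rewarded prompt, $|\mathbb E_{\nu_{\mathcal L}}\theta_j(z)|$ equals $|\mathbb E_0[x_jf]|$ divided by $\bar f$ or by $1-\bar f$, so it is at most $50\eta$. At every other prompt $\boldsymbol\theta(z)$ is uniform. The marginal of $\theta_j$ under $\nu_{\mathcal L}$ is therefore within $25T\eta$ of $\mathsf U$ in total variation.

**Step 3: combining the two.** Define $\widetilde{\mathbb P}(\mathcal L,\boldsymbol\theta)=\mathbb Q(\mathcal L)\,\nu_{\mathcal L}(\boldsymbol\theta)$. Then $\mathbb P=\widetilde{\mathbb P}\prod_j\varphi_j$ as laws of $(\mathcal L,\boldsymbol\theta)$. By (5) and Step 2,

$$D_{\mathrm{TV}}(\mathbb P,\widetilde{\mathbb P})=\widetilde{\mathbb E}\Big(1-\prod_j\varphi_j\Big)_+\le\sum_j\widetilde{\mathbb E}(1-\varphi_j)_+\le26nT\eta .$$

Under $\widetilde{\mathbb P}$, the signs at the test prompt are uniform given the log, so the test has expected mean reward $\bar f$. Thus $\mathbb EJ(\hat\pi)\le\bar f+26nT\eta+\eta$. ∎

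## C Hard Rewards and Lower Bounds

### C.1 Proof of Lemma 3.7(a)

We build a chain of blocks of agents. The visible benefit of each block's optimal move is cancelled exactly by a rare loss in the next block.

**Two facts about $L$ bits.** Let $S$ be their sum.

First, if $h\le1/4$ and $Lh^2\ge2$, the indicator $A=\mathbf 1\{S\ge hL\}$ satisfies

$$\mathbb E_0A\ge\tfrac14e^{-8Lh^2},\qquad\mathbb E_0[x_jA]\ge h\,\mathbb E_0A.\tag{6}$$

Indeed, $\mathbb E_{2h}A\ge1/2$ by Chebyshev's inequality. The biased law has KL divergence at most $4Lh^2$ from the uniform law, so data processing gives $\frac12\log(1/\mathbb E_0A)-\log2\le4Lh^2$. The second inequality follows by symmetry.

Second, let $L$ be odd and $B=\mathbf 1\{S>0\}$. Then $b=\mathbb E_0[x_jB]=2^{-L}\binom{L-1}{(L-1)/2}$ decreases with $L$ and is at least $1/(3\sqrt L)$. Since $\frac d{dt}\mathbb E_tB=Lb\,(1-t^2)^{(L-1)/2}$,

$$\mathbb E_\kappa B-\tfrac12\ge\kappa Lb/2\qquad\text{if }L\delta\le1.\tag{7}$$

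**Blocks.** Take $\delta_0=132^{-2}$ and $\Delta_0=8\cdot10^6$, and let $v=33000+\log(1/\varepsilon)$. Use consecutive blocks $I_0,\dots,I_K$ with lengths $L_k$ and sums $S_k$, where $K$ is as large as fits in the team:

- $L_0=\lceil10^6/\delta\rceil$ and $h_0=\kappa/100$.
- For $k\ge1$, $h_k=\min\{1/4,\ \kappa(v+k)/1000\}$, and $L_k$ is the least odd integer that is at least $32/(\kappa h_k)$.

For $k\ge1$ we have $33\kappa\le h_k\le h_{k+1}\le2h_k$ and $L_k\le33/(\kappa h_k)\le1/\delta$.

Define

$$A_k=\mathbf 1\{S_k\ge h_kL_k\},\qquad B_0=\mathbf 1\{S_0\ge\kappa L_0/2\},\qquad B_k=\mathbf 1\{S_k>0\}\quad(k\ge1).$$

For any $j\in I_k$, write $P_k=\mathbb E_0A_k$, $d_k=\mathbb E_0[x_jA_k]$ and $b_k=\mathbb E_0[x_jB_k]$. For $k\ge1$, write $\beta_k=\mathbb E_\kappa B_k-\frac12$. By (6),

$$P_k\ge\tfrac14e^{-0.264(v+k)}\ge e^{-(v+k)/2}\qquad(k\ge1).$$

**The reward.** Let

$$F=B_0+\sum_{k=1}^K\gamma_kA_{k-1}\,(B_k-\mathbb E_\kappa B_k),\qquad f=0.05+3\varepsilon F.$$

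The positive weights are defined recursively by

$$\alpha_0=b_0,\qquad\gamma_{k+1}=\frac{\alpha_k}{d_k\beta_{k+1}},\qquad\alpha_{k+1}=\gamma_{k+1}P_kb_{k+1}.$$

**Alignment.** A bit $x_j$ with $j\in I_k$ enters at most two terms. The term containing $B_k$ is nondecreasing in $x_j$. The term containing $A_k$ has conditional mean zero under $\mathbb E_\kappa$ given $x_1,\dots,x_j$, because block $k+1$ lies in the future. So $f$ is aligned.

**Cancellation.** For $j\in I_k$ with $k<K$,

$$\mathbb E_0[x_jF]=\alpha_k-\gamma_{k+1}d_k\beta_{k+1}=0 .$$

For $j\in I_K$ the correlation is $\alpha_K$, and for unused agents it is zero. By (6) and (7), for $k\ge1$,

$$\frac{\alpha_{k+1}}{\alpha_k}=\frac{P_kb_{k+1}}{d_k\beta_{k+1}}\le\frac2{h_k\kappa L_{k+1}}\le\frac18 .\tag{8}$$

**Range.** Hoeffding's inequality bounds both $\mathbb E_0B_0$ and $1-\mathbb E_\kappa B_0$ by $e^{-L_0\delta/8}$. Bessel's inequality, (6) and (7) give, respectively,

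$$b_0\le\frac{e^{-L_0\delta/16}}{\sqrt{L_0}},\qquad d_0\ge\frac\kappa{400}\,e^{-0.0008L_0\delta},\qquad\beta_1\ge\frac{\sqrt{L_1\delta}}6\ge v^{-1/2}.$$

Hence $\gamma_1\le400\sqrt v\,e^{-50000}$. Since $b_{k+1}\ge b_1$, (8) yields $\gamma_{k+1}\le8^{-k}\gamma_1/P_k$. Therefore

$$\sum_k\gamma_k\le2\gamma_1e^{v/2}\le800\,e^{v-50000}\le\frac1{100\varepsilon},$$

and $f\in[0.02,0.98]$.

**Gain and leak.** We have $\mathbb E_\kappa F=\mathbb E_\kappa B_0\ge0.999$ and $\mathbb E_0F\le\mathbb E_0B_0\le0.001$. These give the claims about the gain and the two returns. By (8),

$$\mathrm{leak}(f)=3\varepsilon\alpha_K\le3\varepsilon\gamma_18^{1-K}\le e^{-K}.$$

It remains to count the blocks. Both $L_0$ and $L_{K+1}$ are at most $n/4$, so maximality of $K$ gives

$$\frac n2\le\sum_{k=1}^KL_k\le\frac{132K}\kappa+\frac{33000}\delta\log\Big(1+\frac Kv\Big).$$

One of the two terms on the right is at least $n/4$. Thus $K\ge\Lambda_c$ with $c=1/132000$. ∎

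### C.2 Proof of Lemma 3.7(b)

To reach the exact exponent, we let each agent cancel part of the benefit of all earlier agents. All $o(1)$ terms below are uniform in the indices.

Choose $\beta$ with $\vartheta<\beta<\sqrt\vartheta$. Put

$$u_k=u(1+\vartheta\delta)^{k-1},\qquad\alpha_k=e^{-u_k},\qquad\lambda_k=u_{k+1}-u_k=\vartheta\delta u_k,$$

and for $j<k$ put $h_{jk}=2\beta\kappa u_k\alpha_k/\alpha_j$. Since $n\ge u^3$, both $\lambda_k$ and $h_{jk}$ are $o(1)$. Define

$$D_k=\min\Big\{1,\ \alpha_k\prod_{j<k}(1+h_{jk}x_j)\Big\},\qquad F=\sum_{k=1}^nD_k\,(x_k-\kappa).$$

We have $\mathbb E_\kappa[F\mid x_1,\dots,x_j]=\sum_{k\le j}D_k(x_k-\kappa)$, so $F$ is aligned. Its gain is $\kappa\sum_k\mathbb E_0D_k\ge\kappa e^{-u}$.

**The truncation is negligible.** Use $u_k/u_j\le e^{(u_k-u_j)/u}$ and compare a sum with an integral:

$$\frac12\sum_{j<k}h_{jk}^2\le\frac{2\beta^2u_k}\vartheta\sum_{j<k}\lambda_je^{-(2-1/u)(u_k-u_j)}\le\Big(\frac{\beta^2}\vartheta+o(1)\Big)u_k .$$

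Fix $j<k$ and let $W=\prod_{i<k,\ i\ne j}(1+h_{ik}x_i)$. Under the density $W$, these bits are independent with means $h_{ik}$. So $\log W$ has mean at most $(\beta^2/\vartheta+o(1))u_k$ and variance $O(u_k)$.

Since $\beta^2<\vartheta$, Chebyshev's inequality shows that $2\alpha_kW\le1$ with probability $1-o(1)$ under this density. As $D_k$ is nondecreasing in $x_j$,

$$\mathbb E_0[x_jD_k]\ge\alpha_kh_{jk}\,\mathbb E_0\big[W\mathbf 1\{2\alpha_kW\le1\}\big]=(1-o(1))\,\alpha_kh_{jk}.$$

**Cancellation.** Since $2\lambda_k\alpha_k^2\ge\alpha_k^2-\alpha_{k+1}^2$,

$$\kappa\sum_{k>j}\alpha_kh_{jk}=\frac\beta{\vartheta\alpha_j}\sum_{k>j}2\lambda_k\alpha_k^2\ge\frac{\beta\,(\alpha_{j+1}^2-\alpha_{n+1}^2)}{\vartheta\alpha_j}.$$

Also $\alpha_{j+1}=(1-o(1))\alpha_j$ and $\beta>\vartheta$. For large $u$ it follows that

$$\mathbb E_0[x_jF]=\mathbb E_0D_j-\kappa\sum_{k>j}\mathbb E_0[x_jD_k]\le\alpha_{n+1}/\vartheta .$$

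To remove negative correlations, let $F'=F+\sum_j\max\{0,-\mathbb E_0[x_jF]\}\,x_j$. This preserves alignment and does not reduce the gain, and $|F'|\le4n^2$. Since $u_{n+1}=(1-o(1))e^{\vartheta\Delta}u$, the function $f=\frac12+F'/(10n^2)$ has the required properties. ∎

### C.3 The lower bounds

**Theorem 3.4(b).** Apply Lemma 3.6 to the function of Lemma 3.7(a), with $\eta=e^{-\Lambda_c}$. The class size $\lceil ne^{2\Lambda_c}\rceil$ is at most $2^n$. An $\varepsilon$-optimal learner must satisfy $2\varepsilon-30nT\eta\le\varepsilon$. ∎

**Theorem 3.4(c).** Use Lemma 3.7(b) with $u=\vartheta\log(1/\varepsilon)$. The gain exceeds $2\varepsilon$ for small $\varepsilon$, so Lemma 3.6 gives $T\ge\varepsilon^{1-\vartheta e^{\vartheta\Delta}+o(1)}$. Let $\vartheta\to1$. ∎

**Theorem 3.2.** Use one prompt, uniform $\rho$, the reward of Lemma 3.7(b), and $\Pi_j=\{\pi_j^\star\}$. Then $L_j^\rho(\pi_j^\star;\rho)=\kappa\,\mathbb E_0[x_jf]$, so $\mathrm{Gap}^\rho(\rho)\le n\,\mathrm{leak}(f)$.

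Take $u=\vartheta^{-1}e^{-\vartheta\Delta}\log(1/\eta)$. For small $\eta$ the gap is at most $\eta$, while $J^\star-J(\rho)\ge e^{-(1+o(1))u}$. Let $\vartheta\to1$. ∎

## D Analysis of the Algorithms

### D.1 Cached rollouts

Under $\rho$, each $w_j$ has conditional second moment at most $1+\delta$, and so does each rounded ratio $\tilde w_j$. Every product of ratios of distinct agents therefore has second moment at most $e^\Delta$.

**Proof of Proposition 3.5.** For each of the at most $M^n$ teams, $R\prod_jw_j$ is an unbiased estimate of its return with variance at most $e^\Delta$. With the stated number of rollouts, median-of-means estimates all returns within $\varepsilon/4$ with probability at least $1-\varepsilon/2$. Output the team with the best estimate. ∎

**Proof of Theorem 3.4(a).** Set

$$\alpha=\frac{\varepsilon e^{-\Lambda_{C_1}}}{24n},\qquad B=\frac{e^\Delta}\alpha,\qquad N=\Big\lceil\frac{2B^2\log(2M)}{\alpha^2}\Big\rceil .$$

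Condition on $\hat\pi_{j+1},\dots,\hat\pi_n$, which are independent of batch $j$. Let $Z=R\prod_{k>j}\tilde w_k$. Then $\mathbb E[w_jZ]=\mathbb E_\rho[w_jV_{j+1}^{\hat\pi}]$ for every policy in $\Pi_j$.

Truncating $Z$ changes this mean by at most $2\,\mathbb EZ^2/B\le2\alpha$. By Hoeffding's lemma, the largest sampling error over $\Pi_j$ has expectation at most $\alpha$.

Since $L_j^\rho(\pi_j;\hat\pi)=\mathbb E_\rho[(w_j-\hat w_j)V_{j+1}^{\hat\pi}]$, we get $\mathbb E\,\mathrm{Gap}^\rho(\hat\pi)\le6n\alpha$. Theorem 3.1 then gives expected suboptimality at most $\varepsilon$.

The cost is at most $2n^2N$. This has the stated form because $\Delta\le\Lambda_{C_1}$, and $t\Lambda_{C_1}\le\Lambda_{tC_1}$ for $t\ge1$. ∎

### D.2 Proof of Theorem 4.1

Expectations over contexts are under $\rho$ unless marked otherwise.

**The Bellman equation.** For any constant $t$ and feasible ratio $w$, we have $\mathbb E[(w-1)Z]=\mathbb E[(w-1)(Z-t)]\le\kappa\,\mathbb E|Z-t|$. Equality holds when $t$ is a median and $w-1=\kappa\,\mathrm{sign}(Z-t)$, with the value at ties chosen so that $\mathbb Ew=1$. Since $V^\star\in[0,1]$,

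$$V_j^\star=\mathbb E[V_{j+1}^\star\mid s_j]+\kappa\,\psi(V_{j+1}^\star\mid s_j),$$

where $\psi$ is applied to the conditional law.

**One level of recursion.** Let $V^k=\mathbb E\,\mathrm{Est}_k$. For $k\ge1$,

$$V_j^k=\mathbb E[V_{j+1}^k\mid s_j]+\kappa\,\mathbb E[\hat\psi_j\mid s_j].$$

Every call returns a value in $[0,n+1]$. Put $\zeta=(n+1)/\sqrt m$. An average of $m$ calls is within $\zeta/2$ of its mean in expectation. An empirical distribution of $m$ samples on this interval is within $\zeta/2$ of its law in expected Wasserstein-1 distance, as one sees by integrating the difference of the distribution functions. Since $\psi$ is 1-Lipschitz in that distance,

$$\big|\mathbb E[\hat\psi_j\mid s_j]-\psi(V_{j+1}^{k-1}\mid s_j)\big|\le\zeta .$$

Let $U^k=V^k-V^\star$. The functional $\mathrm{dev}$ is a seminorm bounded by the standard deviation. Therefore $U_{n+1}^k=0$ and $U_j^k=\mathbb E[U_{j+1}^k\mid s_j]+d_j$, where

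$$d_j^2\le2\delta\big(\mathrm{Var}(U_{j+1}^{k-1}\mid s_j)+\zeta^2\big)\quad(k\ge1),\qquad d_j^2\le\delta\quad(k=0).$$

**Contraction.** Condition on any starting context $s_a$, and let $t=1+4\delta$. The inequality $(x+d)^2\le t\,(x^2+d^2/(4\delta))$ gives

$$\mathbb E(U_j^k)^2\le t\Big(\mathbb E(U_{j+1}^k)^2-\mathbb E\,\mathrm{Var}(U_{j+1}^k\mid s_j)+\frac{\mathbb Ed_j^2}{4\delta}\Big).$$

Multiply by $t^{j-a}$ and sum over $j\ge a$. The quantity

$$\Sigma_k=U_a^k(s_a)^2+\sum_{j=a}^nt^{j-a+1}\,\mathbb E\,\mathrm{Var}(U_{j+1}^k\mid s_j)$$

then satisfies $\Sigma_0\le ne^{4\Delta}$ and $\Sigma_k\le\frac12\Sigma_{k-1}+\frac12ne^{4\Delta}\zeta^2$. Since $s_a$ was arbitrary,

$$\|V^k-V^\star\|_\infty^2\le ne^{4\Delta}\,(2^{-k}+\zeta^2).$$

Put $\alpha=\varepsilon^2e^{-\Delta}/(2n^2)$. The right side is at most $\alpha^2$ for some $k$ and $\log m$ of order $\Delta+\log(n/\varepsilon)$. One call then uses at most $(3nm^2)^k$ rollouts.

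**Fitting.** Let $g_j(s)=V_j^\star(s)-\mathbb E_{a\sim\hat\pi_j(\cdot\mid s)}V_{j+1}^\star(s,a)\in[0,1]$. By realizability, $\mathbb E_\rho g_j=\mathbb E_\rho[(w_j^\star-\hat w_j)V_{j+1}^\star]$.

Replacing $V^\star$ by $V^k$ changes this by at most $\alpha$. Uniform convergence with $N=O(n^2\log(2M)/\alpha^2)$ therefore gives $\mathbb E[\mathbb E_\rho g_j]\le2\alpha$.

Telescoping and the Cauchy–Schwarz inequality give

$$J^\star-J(\hat\pi)=\sum_j\mathbb E_{\hat\pi}g_j\le\sum_j\sqrt{e^\Delta\,\mathbb E_\rho g_j}.$$

By Jensen's inequality, its expectation is at most $n\sqrt{2\alpha e^\Delta}=\varepsilon$. The total of $nN\big(1+(3nm^2)^k\big)$ rollouts is within the stated bound. ∎
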